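# Boolean Reasoning–Based Biclustering for Scaling and Low–Rank Pattern Extraction: A Sharp Local–to–Global Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean reasoning finds biclusters as the prime implicants of a formula with one clause for each small submatrix that violates a pattern. It therefore depends on a local–to–global principle: a matrix should follow the pattern whenever its small submatrices do.

We prove this principle for noisy patterns of every rank. For each $r$ there is a $k$ such that, if all $k\times k$ submatrices of a real matrix are entrywise within $\delta$ of rank at most $r$, then the whole matrix is within $3\delta$ of rank at most $r$. Earlier bounds grow linearly with $r$. We show that the optimal factor is $3-r^{-1+o(1)}$, and that $k=2^{\Theta(r)}$ is necessary and sufficient for any fixed factor $c\ge 6$.

The optimal factor is exactly $1$ for shifting patterns and exactly $2$ for scaling and shifting–and–scaling patterns. It is at most $3$ for every continuous model with compact parameter spaces. The optimal factor is the threshold for Boolean reasoning: above it, formulas of polynomial size encode the patterns, and below it no conjunctive normal form of polynomial size does. No complexity assumption is used.

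## 1 Introduction

Biclustering looks for sets of rows of a matrix that behave coherently on a set of columns. It goes back to Hartigan [15] and entered gene expression analysis with Cheng and Church [8]. The behaviours of most interest are shifting, scaling and their combination [1]. All three are special cases of low rank, which also describes rows driven by several hidden factors.

Exhaustive methods usually test coherence on very small submatrices. The pCluster model [28] and the enumeration algorithms of Veroneze et al. [27] use $2\times2$ submatrices for shifting patterns. Scaling is then handled by logarithms, which requires positive data and changes the meaning of noise. Ciaperoni et al. [9] grow nearly low–rank submatrices from small random seeds. Deciding whether a matrix is entrywise within $\delta$ of rank one is NP–complete [13].

Michalak and Ślęzak [19, 20] represented biclusters by prime implicants of a Boolean function. Michalak and Aguilar–Ruiz [18] extended this to patterns with bounded in–row differences and named scaling patterns as the next goal. Their encoding works because every violation is visible in one row and two columns. For richer patterns, different submatrices may be fitted by incompatible parameters, and it is unclear whether small submatrices control the whole.

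This work determines how much they control. Write $\nu(M)$ for the entrywise distance from $M$ to the matrices of rank at most $r$. The main result is a Helly–type inequality,

$$\nu(M)\le 3\,\max\{\nu(M'): M'\text{ a submatrix of } M \text{ of size at most }k\times k\},$$

where $k$ depends only on $r$. It does not depend on the size of $M$ or on the magnitude of its entries. Table 1 summarizes the results.

| Pattern | Optimal factor as $k\to\infty$ | Dependence on $k$ |
|---|---|---|
| shifting | $1$ | exactly $k/(k-1)$ |
| scaling, shifting–and–scaling | $2$ | $2+O(1/k)$ |
| rank $r$ | $3-r^{-1+o(1)}$ | factor $6$ at $k=2^{\Theta(r)}$ |
| any compact model | at most $3$ | depends on the model and on $\delta$ |

*Table 1: Ratio between global and local noise.*

To our knowledge, the best earlier bounds for rank $r$ come from skeleton approximation. The maximal–volume argument of Schneider [25] and of Goreinov and Tyrtyshnikov [14] gives the factor $(r+1)^2$ with $k=r+1$. The argument of Osinsky and Zamarashkin [22] gives $4r$ with $k=2r$. Ullrich [26] recently strengthened both in terms of Hilbert numbers, and noted that the second bound does not improve with larger skeletons.

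Sec. 2 fixes the terminology. Sec. 3 shows that small Boolean encodings and local–to–global inequalities are equivalent. Sec. 4 states the inequalities for each type of pattern, and Sec. 5 concludes. All proofs are in the Appendix.

## 2 Definitions

Throughout, $\|\cdot\|$ denotes the largest absolute entry of a vector or matrix, and $\delta>0$.

**Definition 1 (Matrix and Bicluster).** A matrix $M=(v_{ij})$ has $n$ rows, $m$ columns and real entries. A bicluster $IJ$ consists of a set $I$ of rows and a set $J$ of columns. It is identified with the submatrix $M_{I,J}$.

**Definition 2 (Pattern Model).** A pattern model is a nonempty class of matrices $W=(w_{ij})$ that is topologically closed in each size and is preserved by deleting, permuting and repeating rows or columns. The main examples are:

- *shifting:* $w_{ij}=\pi_j+\beta_i$;
- *scaling:* $w_{ij}=\alpha_i\pi_j$;
- *shifting–and–scaling:* $w_{ij}=\alpha_i\pi_j+\beta_i$;
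- *rank $r$:* $\operatorname{rank}W\le r$, where $r\ge1$.

All parameters are arbitrary real numbers.

**Definition 3 (Noise Level and $\delta$–Pattern).** The noise level $\nu(M)$ is the minimum of $\|M-W\|$ over the matrices $W$ of the model. A bicluster is a $\delta$–pattern if its noise level is at most $\delta$. Empty biclusters have noise level $0$.

**Definition 4 (Local Noise Level and Helly Constant).** The local noise level $\nu_k(M)$ is the largest noise level of a bicluster of $M$ with at most $k$ rows and at most $k$ columns. The Helly constants of the model are

$$h(k)=\sup\{\nu(M):\nu_k(M)\le1\},\qquad h(\infty)=\inf_k h(k).$$

For the rank $r$ model we write $h_r$.

Always $\nu_k\le\nu$. The four models above are invariant under rescaling, so for them $\nu_k(M)\le\delta$ implies $\nu(M)\le h(k)\delta$.

**Definition 5 (Bicluster and Implicant correspondence).** As in [18], each row and each column has a Boolean variable with the same name. A bicluster $IJ$ corresponds to the assignment that makes exactly the variables outside $I$ and $J$ true. The conjunction of these variables is $I'J'$. For a formula without negations, $I'J'$ is an *implicant* if this assignment satisfies the formula. It is *prime* if no variable can be dropped from it.

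**Definition 6 ($c$–Encoding).** Given $M$ and $\delta$, a $c$–encoding is a formula in conjunctive normal form (CNF) in the row and column variables that is satisfied by every $\delta$–pattern, and only by $c\delta$–patterns. Negations are allowed.

## 3 Boolean Reasoning in Biclustering

The patterns encoded in [18] have in–row differences at most $\delta$. In our terms they are the $(\delta/2)$–patterns of the model $w_{ij}=\beta_i$, for which $\nu=\nu_2$. The construction extends to any model.

**Definition 7 (Boolean function that encodes all small violations).**

$$f_{\delta,k}(M)=\bigwedge\Big(\bigvee_{i\in S}i\ \vee\ \bigvee_{j\in T}j\Big),$$

where the conjunction runs over the biclusters $ST$ such that $|S|,|T|\le k$ and $\nu(ST)>\delta$.

As an example, consider scaling patterns with $\delta=1$ in the matrix of Table 2.

| | $j_1$ | $j_2$ | $j_3$ |
|---|---|---|---|
| $i_1$ | 2 | 2 | 0 |
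| $i_2$ | 0 | 2 | 2 |
| $i_3$ | −2 | 0 | 2 |

*Table 2: A sample matrix $M_1$.*

Once any row or column is removed, signs $\alpha_i,\pi_j=\pm1$ can match the signs of all nonzero entries. Every proper bicluster is therefore a $1$–pattern. The six signs cannot be matched together, so $\nu(M_1)=2$. Thus $f_{1,2}(M_1)$ has no clauses and accepts the whole matrix, while

$$f_{1,3}(M_1)=i_1\vee i_2\vee i_3\vee j_1\vee j_2\vee j_3.$$

The six prime implicants of this clause give the six inclusion–maximal $1$–patterns. Longer cycles of the same kind escape any fixed $k$, so some increase of the tolerance is unavoidable.

The next three theorems concern the following property of a model:

$$\nu_k(M)\le\delta\ \Longrightarrow\ \nu(M)\le c\delta\qquad\text{for every matrix }M.\tag{1}$$

**Theorem 1 (Implicants and $\delta$–patterns).** *If (1) holds, then $f_{\delta,k}(M)$ is a $c$–encoding. It has at most $(nm)^k$ clauses, each with at most $2k$ variables.*

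**Theorem 2 (Prime implicants and coverage of all $\delta$–patterns).** *If (1) holds, the prime implicants of $f_{\delta,k}(M)$ correspond to $c\delta$–patterns, none contained in another, and every $\delta$–pattern is contained in one of them. For the four models of Def. 2, fixed $k$ and $r$, and rational input, they can be listed in incremental polynomial time.*

Incremental polynomial time means that the first $N$ results take time polynomial in $N$ and the input size. The next theorem shows that no other choice of clauses can avoid (1).

**Theorem 3 (Size of arbitrary encodings).** *If (1) fails, there are arbitrarily large matrices for which every $c$–encoding has $\Omega((n+m)^{k+1})$ clauses. Hence $c$–encodings of polynomial size exist for all matrices if and only if (1) holds for some $k$.*

For the four main models, $h(\infty)$ is therefore the threshold of Boolean reasoning. Polynomial $c$–encodings exist for every $c>h(\infty)$ and for no $c<h(\infty)$.

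## 4 Pattern Induction with Boolean Reasoning

### 4.1 Shifting Patterns

This model is linear, and its noise level is given by a classical formula involving alternating cycles [10]. The Helly constants follow directly from that formula.

**Theorem 4 (Helly constants of shifting patterns).** *For every $k\ge2$, $h(k)=k/(k-1)$. In particular, $h(\infty)=1$.*

The case $k=2$ is the pCluster condition [28]. By Theorem 3, the factor $1$ itself is not attained by formulas of polynomial size.

### 4.2 Scaling and Shifting–and–Scaling Patterns

Both models are nonconvex. The factor $2$ seen in Table 2 turns out to be their threshold.

**Theorem 5 (Helly constants of scaling and shifting–and–scaling patterns).** *In both models, $h(k)\ge2$ for all $k$, and $h(3t+2)\le1+3^{1/t}$ for all integers $t\ge1$. In particular, $h(\infty)=2$.*

With Theorem 2, this gives the Boolean search for scaling patterns proposed in [18]. It allows additive noise, zero entries and negative scaling factors.

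### 4.3 Low–Rank Patterns

The following is the main theorem.

**Theorem 6 (Local–to–global theorem for rank $r$).** *There is an absolute constant $C$ such that, for every $r\ge1$,*

$$3-\frac{e^{C\sqrt{\ln r}}}{r}\ \le\ h_r(\infty)\ \le\ 3-\frac{2}{r+1}.$$

*In particular, every rank has polynomial $3$–encodings, and no smaller constant works for all ranks.*

A factor $3$ arising from triangle inequalities is familiar in algorithms for entrywise $\ell_p$ approximation [4]. There, a good global fit is known to exist and a small sketch of it is guessed. Here its existence is what must be proved, and different local fits need different sketches.

The upper bound enlarges a bicluster in rounds, adding a violating row for every possible sketch. A volume argument shows that no single fit of the final bicluster is compatible with all these violations.

The lower bound places random signs on a graph of large girth. Small biclusters see only forests, which have good fits. A Ruzsa–Szemerédi graph [24] keeps the rank of these fits almost as small as its degree. An additional block of the matrix forces every global fit to be too simple to reproduce the signs.

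#### 4.3.1 Size of the Submatrices

The value of $k$ in the proof of Theorem 6 is very large. For factors of at least $6$, the required size can be determined almost exactly.

**Theorem 7 (Submatrix size and tolerance).** *Let $k_r(c)$ be the least $k$ with $h_r(k)\le c$. There is an absolute constant $C$ such that, for all $r\ge1$ and $c\ge6$,*

$$\frac{r+1}{2c}-\ln5\ \le\ \ln k_r(c)\ \le\ C\Big(1+\frac rc\Big)\ln c .$$

By Theorems 1 and 3, the optimal exponent of $n+m$ in the size of a $c$–encoding lies between $k_r(c)$ and $2k_r(c)$. For fixed $c\ge6$, this exponent is $2^{\Theta(r)}$.

### 4.4 Nonlinear Patterns

**Definition 8 (Compact Model).** Let $g$ be a continuous real function on a product $\Omega\times X\times Y$ of nonempty compact metric spaces. Its model consists of the matrices $w_{ij}=g(\theta,x_i,y_j)$ with $\theta\in\Omega$, $x_i\in X$ and $y_j\in Y$.

Examples are saturating responses and time–lagged copies of a bounded Lipschitz profile, with all parameters in closed bounded ranges.

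**Theorem 8 (Local–to–global theorem for compact models).** *For every compact model, every $\delta>0$ and every $c>3$, property (1) holds for some $k$. The number $3$ cannot be replaced by a smaller one.*

Here $k$ depends on $\delta$ and on the parameter ranges. Theorem 6 has no such dependence.

## 5 Conclusions

Boolean reasoning extends to noisy shifting, scaling, shifting–and–scaling and low–rank patterns, and to all compact models. The price is a bounded increase of the tolerance. The least possible increase is a Helly constant, which we have determined exactly for the three classical models and asymptotically for rank $r$.

The formulas have polynomial size, but Theorem 7 shows that they are necessarily large at high rank. The running time in Theorem 2 is measured against the number of prime implicants, which may differ from the number of inclusion–maximal $\delta$–patterns.

Three questions remain open. Is $3-h_r(\infty)$ of order exactly $1/r$? Can the factor $3$ be reached with $k=2^{O(r)}$? Is the factor $\ln c$ in Theorem 7 needed when $c\le r/\ln r$?

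## Appendix

A *fit* of a bicluster is a matrix of the model within distance $1$ of it, unless another distance is stated. We use Helly's theorem repeatedly: if finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have none.

### Proofs of Theorems for Boolean Encodings

**Proof of Theorem 1.** The bicluster $IJ$ falsifies the clause of $ST$ exactly when $S\subseteq I$ and $T\subseteq J$. So it satisfies $f_{\delta,k}(M)$ exactly when $\nu_k(IJ)\le\delta$. Every $\delta$–pattern has this property, and by (1) every bicluster with this property is a $c\delta$–pattern. There are at most $n^k$ choices of a nonempty $S$ and $m^k$ choices of a nonempty $T$. ∎

**Proof of Theorem 2.** Dropping a variable from $I'J'$ adds a row or column to $IJ$. Prime implicants therefore correspond to the inclusion–maximal biclusters with $\nu_k\le\delta$, which proves the first assertion.

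Each test $\nu(ST)\le\delta$ is a system of boundedly many polynomial inequalities of bounded degree in boundedly many real variables. It can be decided in polynomial time [23]. The prime implicants are the minimal transversals of the clauses, and for bounded clause size these can be listed in incremental polynomial time [11]. ∎

**Proof of Theorem 3.** Fix $M_0$ with $\nu_k(M_0)\le\delta$ and $\nu(M_0)>c\delta$. Form $M$ by repeating every row and column $N$ times. A *selection* is a bicluster containing one copy of each row and column of $M_0$. Every selection must falsify a clause of any $c$–encoding.

Take a clause falsified by a selection. The rows and columns that appear unnegated in the clause form a bicluster inside that selection, and this bicluster also falsifies the clause. Hence it is not a $\delta$–pattern, so it has more than $k$ rows or more than $k$ columns. These are copies of distinct rows or columns of $M_0$, and every selection falsifying the clause contains them.

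The clause therefore rejects at most a fraction $N^{-(k+1)}$ of the selections. At least $N^{k+1}$ clauses are needed, and $n+m$ is proportional to $N$. The final assertion follows together with Theorem 1. ∎

### Proofs of Theorems for Shifting and Scaling Pattern Induction

**Proof of Theorem 4.** An $L$–cycle consists of distinct rows $i_1,\dots,i_L$ and distinct columns $j_1,\dots,j_L$. Put $j_{L+1}=j_1$. The weight of the cycle is $\sum_s(v_{i_sj_s}-v_{i_sj_{s+1}})$.

The inequalities $|v_{ij}-\pi_j-\beta_i|\le\delta$ are difference constraints in $\pi_j$ and $-\beta_i$. By the negative–cycle criterion, they are solvable exactly when every $L$–cycle has weight at most $2L\delta$, for every $L$.

Suppose $\nu_k(M)\le1$. We show by induction that every $L$–cycle has weight at most $2Lk/(k-1)$. This is clear for $L\le k$. For $L>k$, adding and subtracting $v_{i_kj_1}$ splits the weight into those of a $k$–cycle and an $(L-k+1)$–cycle. Their sum is at most

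$$2k+\frac{2(L-k+1)k}{k-1}=\frac{2Lk}{k-1}.$$

Conversely, take the $L\times L$ matrix with $v_{ij}=1$ for $j\le i$ and $v_{ij}=0$ otherwise. An $l$–cycle has weight at most $l-1$, because weight $l$ would require $j_1<\dots<j_l<j_1$. The cycle $i_s=j_s=s$ has weight $L-1$. Hence $\nu_k\le(k-1)/(2k)$ and $\nu=(L-1)/(2L)$. Let $L\to\infty$. ∎

**Proof of Theorem 5.** *Upper bound.* Consider shifting–and–scaling. Put $\rho=3^{1/t}$ and $c=1+\rho$, and suppose that $\nu_{3t+2}(M)\le1$ but $\nu(M)>c$.

For each row $p$ there is a row $i$ for which the system

$$|\lambda|\le\rho,\qquad |v_{ij}-\lambda v_{pj}-\beta|\le c\quad\text{for all }j\tag{2}$$

has no solution $(\lambda,\beta)$. Otherwise row $p$ could serve as $\pi$. By Helly's theorem, three columns witness this. Call $i$ the successor of $p$.

Let $p_0$ be a row with the largest range (maximum minus minimum). Write this range as $2a$, attained in columns $j^+$ and $j^-$. Since constant rows belong to the model, $a\ge\nu(M)>2$. Let $p_{s+1}$ be the successor of $p_s$ for $s<t$. These rows, the witness columns and $j^\pm$ form a bicluster with a fit $\alpha_i\pi_j+\beta_i$.

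Suppose that $\alpha_{p_{s+1}}=\lambda\alpha_{p_s}$ with $|\lambda|\le\rho$. Then $\lambda$ and $\beta=\beta_{p_{s+1}}-\lambda\beta_{p_s}$ solve (2) on its witness columns, which is impossible. Hence $|\alpha_{p_{s+1}}|>\rho|\alpha_{p_s}|$ for all $s$, and so $|\alpha_{p_t}|>3|\alpha_{p_0}|$.

Put $d=|\pi_{j^+}-\pi_{j^-}|$. Then $|\alpha_{p_0}|d\ge2a-2>0$ and $|\alpha_{p_t}|d\le2a+2$. Thus $2a+2>3(2a-2)$, contradicting $a>2$.

For scaling, set all shifts to zero, let $a=|v_{p_0j}|$ be the largest absolute entry, and use column $j$ in place of $j^\pm$. The same argument gives $a+1>3(a-1)$, again a contradiction.

*Lower bound.* Take $L>\max(k,2)$. Let $M$ be the $L\times L$ matrix with $2$ on the diagonal and superdiagonal, $v_{L1}=-2$, and zeros elsewhere. Its nonzero entries form one cycle through all rows and columns.

A bicluster with at most $k$ rows contains only paths of this cycle. Signs $\alpha_i,\pi_j=\pm1$ can match all its nonzero entries in sign, so $\nu_k(M)\le1$. An error below $2$ on the whole matrix would require $\alpha_i\pi_j$ to match all $2L$ signs. But the product of these $2L$ numbers is a square, whereas the product of the corresponding entries is negative. So $\nu(M)\ge2$ for scaling.

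For shifting–and–scaling, use the matrix $(M\ \ {-M})$. The local fits above extend to it. If $\alpha_i\pi_j+\beta_i$ and $\alpha_i\pi'_j+\beta_i$ approximate its two halves within $\delta$, then $\alpha_i(\pi_j-\pi'_j)/2$ approximates $M$ within $\delta$. Hence $\delta\ge2$. ∎

### Proofs of the Upper Bounds for Low–Rank Pattern Induction

In this part $\nu_{r+1}(M)\le1$. We may assume $\operatorname{rank}M>r$, since otherwise $\nu(M)=0$. Let $S_0T_0$ be an $r\times r$ bicluster whose determinant has the largest absolute value, and put $\Lambda=2(r+1)^2$. The first lemma is the argument of [14, 25].

**Lemma 1 (Coarse spanning).** *Let $W$ be a fit of a bicluster containing $S_0T_0$. Every row of $W$ is within $\Lambda$ of a combination of its rows in $S_0$ with coefficients in $[-1,1]$. The same holds for columns and $T_0$.*

*Proof.* By Cramer's rule, the vectors $M_{i,T_0}M_{S_0,T_0}^{-1}$ and $M_{S_0,T_0}^{-1}M_{S_0,j}$ have entries in $[-1,1]$. Consider the residual

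$$z=v_{ij}-M_{i,T_0}M_{S_0,T_0}^{-1}M_{S_0,j}.$$

Suppose $z\ne0$. Adding row $i$ and column $j$ to $S_0T_0$ gives a matrix $G$ with $|\det G|=|z|\,|\det M_{S_0,T_0}|$. The cofactor formula and maximality give $\|G^{-1}\|\le1/|z|$.

Some matrix $G-E$ with $\|E\|\le1$ is singular, so $x=G^{-1}Ex$ for some $x\ne0$. It follows that $|z|\le(r+1)^2$. Passing from $M$ to $W$ adds at most $r+1$ to the residual. ∎

Fix $\rho>1$ and $0<\eta\le1$. Choose an integer $t\ge1$ such that

$$\rho^{2t}\ge e^2D,\qquad\text{where } D=\binom{r+t}{t}.\tag{3}$$

This is possible because $D$ is a polynomial in $t$. Put

$$\Gamma=(\Lambda+1)/\eta,\qquad N=\lfloor2tD\ln\Gamma\rfloor+1.$$

A row $w_i$ of a fit is *spanned* by a set $S$ of its rows if

$$\Big\|w_i-\sum_{p\in S}\lambda_pw_p\Big\|\le\rho\eta\quad\text{for some }\lambda\text{ with }\|\lambda\|_1\le\rho .$$

The use of tensor powers in the next lemma follows Barvinok [5].

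**Lemma 2 (Chains stabilize).** *Let $W$ be a fit of a bicluster containing $S_0T_0$, and let $S_0\subseteq S_1\subseteq\dots\subseteq S_N$ be sets of its rows. For some $s<N$, every row in $S_{s+1}$ is spanned by $S_s$.*

*Proof.* Let $V$ be the row space of $W$, which we may assume is nonzero. Define

$$K_s=\operatorname{conv}\{\pm w_p:p\in S_s\}+\{x\in V:\|x\|\le\eta\}.$$

A row is spanned by $S_s$ exactly when it lies in $\rho K_s$. Lemma 1 gives $K_N\subseteq\Gamma K_0$.

Let $\widehat K_s=\operatorname{conv}\{\pm x^{\otimes t}:x\in K_s\}$. This is a convex body in the space of symmetric $t$–tensors over $V$, which has dimension at most $D$. Let $a_s$ be the largest volume of a centred ellipsoid contained in $\widehat K_s$. Since $\widehat K_N\subseteq\Gamma^t\widehat K_0$, we have $a_N\le\Gamma^{tD}a_0$.

Suppose a row $w$ in $S_{s+1}$ lies outside $\rho K_s$. The $t$–th tensor power of a separating functional shows that $y=w^{\otimes t}$ lies outside $\rho^t\widehat K_s$. Choose coordinates in which the largest centred ellipsoid of $\widehat K_s$ is the Euclidean unit ball. Then $\|y\|_2^2\ge e^2D$ by (3).

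Consider the ellipsoid with support function

$$\theta\mapsto\Big(\big(1-\tfrac1D\big)\|\theta\|_2^2+\tfrac1D\langle y,\theta\rangle^2\Big)^{1/2}.$$

This function is at most $\max(\|\theta\|_2,|\langle y,\theta\rangle|)$, so the ellipsoid lies in $\widehat K_{s+1}$. Therefore

$$(a_{s+1}/a_s)^2\ge(1-1/D)^{D-1}e^2\ge e .$$

If this happened for every $s<N$, we would have $e^{N/2}\le\Gamma^{tD}$, contrary to the choice of $N$. ∎

**Lemma 3 (Finitely many column spaces).** *For each set of rows $S\supseteq S_0$ there is a family $\mathcal E(S)$ of subspaces of $\mathbb R^S$, each of dimension at most $r$, with the following properties. Its size is bounded in terms of $|S|$, $r$ and $\eta$ only. For every fit $W$ of a bicluster containing $ST_0$, there is an $E\in\mathcal E(S)$ within distance $\eta$ of all the columns $W_{S,j}$.*

*Proof.* Restrict $W$ to the rows $S$. Choose an Auerbach basis $z_1,\dots,z_r$ of its column space, padded with zeros if needed. Thus $\|z_l\|\le1$, and each vector $x$ of that space has coefficients of absolute value at most $\|x\|$. By Lemma 1, every column has the form

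$$\sum_{j\in T_0}y_jW_{S,j}+\sum_l\mu_lz_l,\qquad|y_j|\le1,\quad|\mu_l|\le\Lambda.\tag{4}$$

The vectors $W_{S,j}-M_{S,j}$ for $j\in T_0$, together with the $z_l$, form a point of $[-1,1]^{2r|S|}$. Divide this cube into cells of side at most $\eta/(2r\Lambda)$. For each cell reached by some fit, choose one such fit and put its column space, restricted to $S$, into $\mathcal E(S)$.

Replacing the vectors in (4) by those of the chosen fit in the same cell changes the sum by at most $\eta$. ∎

**Proof of Theorem 6, upper bound.** Put

$$c=1+2\rho\eta+2\rho(1+\eta)\frac r{r+1}.$$

We find a $k$, depending only on $r$, $\rho$ and $\eta$, with $h_r(k)\le c$. Letting $\rho\to1$ and $\eta\to0$ then gives the bound. Suppose that $\nu(M)>c$.

*A violating row for each subspace.* Fix $S\supseteq S_0$ and $E\in\mathcal E(S)$. For each column $j$ of $M$, the set

$$Q_j=\{x\in E:\|x-M_{S,j}\|\le1+\eta\}$$

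has diameter at most $2(1+\eta)$. Bohnenblust's theorem [7] states that a set of diameter $d$ in a normed space of dimension at most $r$ lies in a ball of radius $dr/(r+1)$. Let $x_j\in E$ be the centre of such a ball for $Q_j$, or $0$ if $Q_j$ is empty.

Any matrix $(\varphi_i(x_j))$, with linear functionals $\varphi_i$ on $E$, has rank at most $r$. Since $\nu(M)>c$, there is a row $i=i(S,E)$ for which no functional $\varphi$ satisfies

$$|v_{ij}-\varphi(x_j)|\le c\tag{5}$$

for all $j$. By Helly's theorem, (5) is already unsolvable on a set $J(S,E)$ of at most $r+1$ columns.

*A bicluster with no fit.* For $s<N$ define

$$S_{s+1}=S_s\cup\{i(S_s,E):E\in\mathcal E(S_s)\}.$$

Let $T$ be the union of $T_0$ and all the sets $J(S_s,E)$. By Lemma 3, $|S_N|$ and $|T|$ are bounded by some $k\ge r+1$ that does not depend on $M$. Suppose that $S_NT$ has a fit $W$.

Take $s$ from Lemma 2 and put $S=S_s$. Take $E\in\mathcal E(S)$ from Lemma 3. The row $i=i(S,E)$ is spanned by $S$, say with coefficients $\lambda$.

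For $j\in J(S,E)$ choose $x\in E$ with $\|x-W_{S,j}\|\le\eta$. Then $x\in Q_j$, and

$$\begin{aligned}|v_{ij}-\lambda\cdot x_j|&\le|v_{ij}-w_{ij}|+|w_{ij}-\lambda\cdot W_{S,j}|+\rho\|W_{S,j}-x\|+\rho\|x-x_j\|\\&\le1+\rho\eta+\rho\eta+2\rho(1+\eta)\tfrac r{r+1}=c.\end{aligned}$$

So the functional given by $\lambda$ solves (5) on $J(S,E)$, a contradiction. Hence $\nu_k(M)>1$. ∎

**Proof of Theorem 7, upper bound.** Take $\eta=1/4$ and $\rho^2=2c/11>1$. Put $b=1+\rho+\rho\eta$ and $k=(r+N)^2$, and assume $\nu_k(M)\le1$.

We claim that there is a set $S$ of at most $r+N$ rows such that every row of $M$ is within $b$ of a combination of the rows in $S$ with $\|\lambda\|_1\le\rho$.

Otherwise, for $s<N$, obtain $S_{s+1}$ by adding to $S_s$ a row $i_s$ for which this fails. By Helly's theorem in $\mathbb R^{S_s}$, at most $r+N$ columns witness each failure. The rows $S_N$, the witness columns and $T_0$ form a bicluster of size at most $k\times k$. In a fit of it, some $i_s$ is spanned by $S_s$, by Lemma 2. The same coefficients give error at most $1+\rho\eta+\rho=b$ in $M$ on the witness columns. This contradiction proves the claim.

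By symmetry there is a similar set $T$ of columns. Collect the coefficients into matrices $X$ and $Y$, so that

$$\|M-XM_{S,\cdot}\|\le b,\qquad\|M-M_{\cdot,T}Y\|\le b .$$

The rows of $X$ and the columns of $Y$ have $\ell_1$–norm at most $\rho$. If $W$ is a fit of $ST$, then $XWY$ has rank at most $r$, and

$$\|M-XWY\|\le b+\rho b+\rho^2\le\tfrac{11}2\rho^2=c .$$

It remains to choose $t$. For $x>0$, the binomial theorem gives $D\le(1+x)^r(1+1/x)^t$. Taking $x=138/c$ and using $c\ge6$, we obtain

$$D\le e^{138r/c}(4c/23)^t.$$

Condition (3) thus holds once $(23/22)^t\ge e^{2+138r/c}$, which allows $t=O(1+r/c)$. Then $\ln D=O((1+r/c)\ln c)$. Since $D>\max(r,t)$, we also have $\ln k=O(\ln D)$. ∎

### Proofs of the Lower Bounds for Low–Rank Pattern Induction

**Proof of Theorem 7, lower bound.** Let $X$ be a finite set of unit vectors in $\mathbb R^{r+1}$ whose convex hull contains the centred ball of radius $1-\varepsilon$. Let $M=(\langle x,y\rangle)_{x,y\in X}$.

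For a uniformly random unit vector $z$, we have $\Pr(|\langle x,z\rangle|>a)\le2e^{-(r+1)a^2/2}$ [3, Lemma 2.2]. Take $a^2=2\ln(5k)/(r+1)$. For any $2k$ points of $X$, some $z$ has $|\langle x,z\rangle|\le a$ at all of them. The matrix $\langle x,y\rangle-\langle x,z\rangle\langle y,z\rangle$ has rank at most $r$, so $\nu_k(M)\le a^2$.

The Krein–Krasnoselskii–Milman lemma [17, Lemma IV.2.3] states that if $F$ and $G$ are finite–dimensional subspaces of a normed space with $\dim F>\dim G$, then some nonzero $u\in F$ has $\operatorname{dist}(u,G)=\|u\|$. Apply it to the row spaces of $M$ and of a best rank $r$ approximation.

Normalize $u=(\langle z,y\rangle)_{y\in X}$ so that $\|z\|_2=1$. Then $\|u\|\ge1-\varepsilon$. Also $(1-\varepsilon)u$ is a convex combination of rows of $M$, so its distance from $G$ is at most $\nu(M)$. Hence $\nu(M)\ge(1-\varepsilon)^2$. Letting $\varepsilon\to0$ gives $h_r(k)\ge(r+1)/(2\ln(5k))$. ∎

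The lower bound in Theorem 6 uses a block that restricts all approximations of rank $r$.

**Lemma 4 (Rigid block).** *Let $0<\gamma\le1$, $m_0=36\gamma^{-2}$ and $L=21(m_0+1)\gamma^{-2}$. Let $W$ have rank at most $r$. Suppose its rows are indexed by all $\xi\in\{\pm1\}^r$ and $P$ further indices $i$, and its columns by all $\zeta\in\{\pm1\}^r$ and $P$ further indices $j$. Suppose that*

$$|w_{\xi\zeta}-\gamma\langle\xi,\zeta\rangle|<3,\qquad|w_{i\zeta}|<3,\qquad|w_{\xi j}|<3 .$$

*Then, for each $D\ge1$, the $P\times P$ matrix $Z=(w_{ij})$ is a sum $Z^0+Z^1$ with*

$$\operatorname{rank}Z^0\le2m_0+2D,\qquad\sum_{i,j}|Z^1_{ij}|\le4L^2P^2/D .$$

*Proof.* Write the entries of $W$ as inner products of row vectors $\alpha$ and column vectors $\beta$ in $\mathbb R^r$. With $\xi$ and $\zeta$ uniform, put

$$U=\mathbb E\,\xi\alpha_\xi^{\top},\qquad V=\mathbb E\,\beta_\zeta\zeta^{\top}.$$

Adding $\tau\xi$ to $\alpha_\xi$ and $\tau\zeta$ to $\beta_\zeta$, for a small $\tau>0$, makes $U$ and $V$ invertible. It preserves the hypotheses and does not change $Z$. By Bessel's inequality, $UV=\gamma I+\Delta$ with Frobenius norm $\|\Delta\|_F\le3$.

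Put $x_i=U^{-\top}\alpha_i$ and $y_j=V^{-1}\beta_j$, so that

$$Z_{ij}=x_i^{\top}(\gamma I+\Delta)y_j .$$

For $x\in\mathbb R^r$ define $\|x\|_*=\max_\zeta|x^{\top}U\beta_\zeta|$. Then $\|x_i\|_*\le3$. Bessel's inequality also gives

$$\|U\beta_\zeta-\gamma\zeta\|_2\le3,\qquad\|(\gamma I+\Delta)^{\top}x\|_2\le\|x\|_* .$$

Taking $\zeta$ to be the sign vector of $x$ in the first inequality yields $\gamma\|x\|_1\le\|x\|_*+3\|x\|_2$.

At most $m_0$ singular values of $\Delta$ exceed $\gamma/2$. By the second inequality, there is therefore a subspace $F$ of codimension at most $m_0$ on which $\|x\|_2\le2\gamma^{-1}\|x\|_*$. On $F$ we obtain

$$\|x\|_1\le7\gamma^{-2}\|x\|_* .$$

Among the images of the $x_i$ in $\mathbb R^r/F$, choose a basis of their span with maximal volume. By Cramer's rule, subtracting from each $x_i$ a combination of the chosen vectors, with coefficients in $[-1,1]$, moves it into $F$. The new vectors have $\|\cdot\|_*\le3(m_0+1)$, and hence $\ell_1$–norm at most $L$. Treat the $y_j$ symmetrically. These operations change $Z$ by a matrix of rank at most $2m_0$.

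Let $X$ and $Y$ have the new vectors as rows. In each, replace by zero every column of $\ell_1$–norm above $LP/D$. There are at most $D$ such columns in each, so this changes $Z$ by a further matrix of rank at most $2D$. What remains is

$$Z^1=\gamma XY^{\top}+X\Delta Y^{\top}.$$

Now $X$ and $Y$ have absolute row sums at most $L$ and absolute column sums at most $LP/D$. The absolute entries of $XY^{\top}$ therefore sum to at most $L^2P^2/D$. By Schur's test, $X$ and $Y$ have operator norm at most $L\sqrt{P/D}$. The absolute entries of $X\Delta Y^{\top}$ thus sum to at most $P\|X\Delta Y^{\top}\|_F\le3L^2P^2/D$. ∎

**Proof of Theorem 6, lower bound.** The case $r=1$ is Theorem 5. By enlarging $C$ we may assume that $r$ is large. Fix any $k$. We construct $M$ with $\nu_k(M)\le1$ and $\nu(M)>3-\eta$, where $\eta\le e^{O(\sqrt{\ln r})}/r$ does not depend on $k$.

*Step 1: types.* Put $d=\lceil16\ln r\rceil$ and $P=\lfloor r/(d+2)\rfloor$. By Behrend's theorem [6], there is a set $B\subseteq\{1,\dots,\lfloor P/2\rfloor\}$ with no nontrivial three–term arithmetic progression and of size $q\ge re^{-O(\sqrt{\ln r})}$. It has no such progression modulo $P$ either. Following [24], let

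$$H=\{(a,b)\in\mathbb Z_P^2:b-a\in B\},\qquad|H|=Pq .$$

Choose unit vectors $\phi_s\in\mathbb R^d$, for $s\in B$, whose pairwise inner products are at most $1/2$ in absolute value. Random vectors in $\{\pm d^{-1/2}\}^d$ work with positive probability, since each pair fails with probability at most $2e^{-d/8}$.

Let $u_a$ be the standard basis of $\mathbb R^{\mathbb Z_P}$. For $(a,b)\in H$ put $\psi_{ab}=u_{2a-b}\otimes\phi_{b-a}$. We claim that, for $(a,b'),(a',b)\in H$,

$$\begin{aligned}\langle\psi_{ab'},\psi_{a'b}\rangle&=\mathbf 1[a'=a\text{ and }b'=b]&&\text{if }(a,b)\in H,\\|\langle\psi_{ab'},\psi_{a'b}\rangle|&\le1/2&&\text{if }(a,b)\notin H.\end{aligned}\tag{6}$$

The inner product vanishes unless $2a-b'=2a'-b$, that is, unless $(b-a)+(b'-a)=2(b-a')$. If $(a,b)\in H$, these three differences lie in $B$ and so coincide. This gives $a'=a$ and $b'=b$. If $(a,b)\notin H$, the pairs $(a,b')$ and $(a',b)$ are distinct. Since $2a-b$ and $b-a$ together determine $(a,b)$, they then use different vectors $u$ or different vectors $\phi$. This proves (6).

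*Step 2: signs.* There are signs $\sigma_{ab}=\pm1$, for $(a,b)\in H$, with the following property.

(∗) *Every $P\times P$ matrix $Z^0$ of rank at most $q/200$ has $\sigma_{ab}Z^0_{ab}\le0$ on at least a quarter of $H$.*

We count as in [2]. Warren's theorem [29] states that $s$ real polynomials of degree at most $2$ in $l\le s$ variables have at most $(8es/l)^l$ sign patterns without zeros. Here $s=Pq$ and $l=2P\lfloor q/200\rfloor\le s/100$. This gives at most $(800e)^{s/100}<e^{s/8}$ patterns.

Random signs agree with a given pattern in at least $3s/4$ places with probability at most $e^{-s/8}$. Some choice of $\sigma$ therefore has smaller agreement with every pattern. Zero entries of $Z^0$ can be removed by a small perturbation of its factors without changing the other signs, so (∗) follows.

Now put $\omega=4+2\sqrt d$ and $\gamma=\omega^{-2}$. The constants $m_0$ and $L$ of Lemma 4 are then polylogarithmic in $r$. Put

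$$D=\lfloor q/800\rfloor,\qquad\eta=\frac{33L^2P}{qD}\le\frac{e^{O(\sqrt{\ln r})}}r,\qquad Q=(1+96/\eta)^r .$$

For large $r$ we have $2m_0+2D\le q/200$.

*Step 3: a graph of large girth.* Take $N$ rows and $N$ columns of each type in $\mathbb Z_P$, and call them *ordinary*. For large $N$ there is a bipartite graph $G$ on them such that:

- edges join a row of type $a$ to a column of type $b$ only when $(a,b)\in H$;
- there is no cycle of length at most $2k$;
- for $(a,b)\in H$, there is an edge between any set of at least $N/Q$ rows of type $a$ and any set of at least $N/Q$ columns of type $b$.

This is the deletion method [12, 21]. Include each permitted edge independently with probability $N^{-1+1/(4k)}$. The expected number of cycles of length at most $2k$ is $O(\sqrt N)$, with a constant depending on $P$ and $k$.

There are at most $P^24^N$ pairs of sets as in the third item. By Chernoff's bound, each spans at most $N$ edges with probability at most $\exp(-N^{1+1/(4k)}/(8Q^2))$, once $N$ is large. So some outcome has fewer than $N$ short cycles and more than $N$ edges in every such pair. Delete one edge from each short cycle.

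*Step 4: the matrix.* For an ordinary row $i$ of type $a$ and an ordinary column $j$ of type $b$, set

$$v_{ij}=\begin{cases}3\sigma_{ab}&\text{if }ij\in G,\\\sigma_{ab}&\text{if }ij\notin G\text{ and }(a,b)\in H,\\0&\text{if }(a,b)\notin H.\end{cases}$$

Add a row for each $\xi\in\{\pm1\}^r$ and a column for each $\zeta\in\{\pm1\}^r$, with

$$v_{\xi\zeta}=\gamma\langle\xi,\zeta\rangle,\qquad v_{i\zeta}=v_{\xi j}=0 .$$

*Step 5: $\nu_k(M)\le1$.* In a bicluster of size at most $k\times k$, the ordinary rows and columns induce a forest of $G$. Root its components and label each vertex with the type of its parent, as in adjacency labelling [16]. Label each root with any type adjacent to its own in $H$.

To a row $i$ of type $a$ with label $b'$, and a column $j$ of type $b$ with label $a'$, assign

$$\alpha_i=(\sigma_{ab'}u_{b'},\ u_a,\ -\sigma_{ab'}\psi_{ab'}),\qquad\beta_j=2(u_b,\ \sigma_{a'b}u_{a'},\ \psi_{a'b}).$$

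These vectors have $(d+2)P\le r$ coordinates. Pad them with zeros to lie in $\mathbb R^r$.

If $(a,b)\in H$, then (6) and inclusion–exclusion give

$$\langle\alpha_i,\beta_j\rangle=2\sigma_{ab}\,\mathbf 1[b'=b\text{ or }a'=a].$$

This is always within $1$ of $\sigma_{ab}$. If $ij\in G$, one endpoint is the parent of the other, so it equals $2\sigma_{ab}$, which is within $1$ of $3\sigma_{ab}$.

If $(a,b)\notin H$, then $b'\ne b$ and $a'\ne a$, and (6) gives $|\langle\alpha_i,\beta_j\rangle|\le1$.

Finally put $\alpha_\xi=\xi/\omega$ and $\beta_\zeta=\zeta/\omega$. These reproduce $v_{\xi\zeta}$ exactly. Since $\|\alpha_i\|_1,\|\beta_j\|_1\le\omega$, the remaining inner products have absolute value at most $1$. We have obtained a fit of rank at most $r$.

*Step 6: $\nu(M)>3-\eta$.* Suppose that $W$ has rank at most $r$ and $\|M-W\|\le3-\eta$. Then $\sigma_{ab}w_{ij}\ge\eta$ on every edge of $G$.

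The ordinary block of $W$ has rank at most $r$ and entries bounded by $6$. By the volume bound for nets, its rows split into at most $Q$ classes of diameter at most $\eta/4$. The same holds for its columns. Within each row type and each column type, take a largest class and choose one representative from it. Let $Z$ be the $P\times P$ submatrix of $W$ on these representatives.

For $(a,b)\in H$, Step 3 gives an edge between the two chosen classes. Hence $\sigma_{ab}Z_{ab}\ge\eta/2$.

Apply Lemma 4 to the representatives together with the added rows and columns. It gives $Z=Z^0+Z^1$ with $\operatorname{rank}Z^0\le q/200$. By (∗), $|Z^1_{ab}|\ge\eta/2$ on at least a quarter of $H$. Therefore

$$\frac{\eta Pq}8\le\frac{4L^2P^2}D,$$

which contradicts the definition of $\eta$. ∎

### Proof of the Theorem for Nonlinear Pattern Induction

**Proof of Theorem 8.** Put $\delta'=c\delta/3>\delta$. By uniform continuity, we can replace $\Omega$, $X$ and $Y$ by finite subsets so that every $\delta$–pattern still has a fit within $\delta'$ with parameters in these subsets. Suppose that $\nu(M)>3\delta'$.

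Consider a set $S$ of rows, a parameter $\theta\in\Omega$ and a labelling $x:S\to X$. For each column $j$, choose $y_j\in Y$ with

$$|v_{pj}-g(\theta,x_p,y_j)|\le\delta'\quad\text{for all }p\in S\tag{7}$$

if this is possible, and arbitrarily otherwise. Since $\nu(M)>3\delta'$, there is a row $i$ such that every $x'\in X$ has a witness column $j$ with

$$|v_{ij}-g(\theta,x',y_j)|>3\delta'.$$

Start from $S_0=\emptyset$. Obtain $S_{s+1}$ by adding to $S_s$ one such row for every $\theta$ and every labelling of $S_s$. After $|X|+1$ rounds, the rows and all witness columns form a bicluster of size at most $k\times k$, where $k$ does not depend on $M$.

Suppose this bicluster is a $\delta$–pattern, and let $g(\theta,x_i,y_j^*)$ fit it within $\delta'$. For some $s$, the rows of $S_{s+1}$ use no label beyond those used by $S_s$. Let $i$ be the row added for $\theta$ and the restriction of $x$ to $S_s$. Then $x_i=x_p$ for some $p\in S_s$.

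Let $j$ be the witness column for $x'=x_p$. The label $y_j^*$ shows that (7) is solvable, so $y_j$ satisfies it. Rows $i$ and $p$ have the same label, and hence

$$|v_{ij}-g(\theta,x_p,y_j)|\le|v_{ij}-v_{pj}|+\delta'\le3\delta',$$

a contradiction. Thus $\nu_k(M)>\delta$, which proves (1).

For sharpness, all the vectors in Step 5 of the preceding proof lie in $[-2,2]^r$, whatever the value of $k$. Consider the compact model $g=\langle x,y\rangle$ on this cube, with $\delta=1$. It violates (1) for every $k$ when $c\le3-\eta$, and $\eta\to0$ as $r\to\infty$. ∎
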